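# Stateless Randomized Block-Coordinate Algorithms for Nonsmooth Nonconvex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized Block-Coordinate; Nonsmooth Nonconvex Optimization; Optimizer Memory; Goldstein Stationarity

## Abstract

Randomized block-coordinate optimizers are intended for models that are very large and usually nonsmooth. For such losses, the fastest known algorithms keep a momentum vector or a gradient estimate as large as the model. We show that this state is unnecessary. Our algorithm, RBath, picks a random block, uses fewer than five samples on average, and retains only the parameter vector. For Lipschitz nonconvex losses in dimension $d$, it finds a $(\delta,\varepsilon)$-Goldstein stationary point with $\tilde O(d\,\delta^{-1}\varepsilon^{-3})$ scalar queries. This matches the best rate known with unlimited memory, up to logarithms. The previous rate for stateless algorithms was $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$. One run also gives a guarantee for every symmetric convex neighborhood, with $d/\delta$ in the leading term replaced by the square root of the neighborhood's first Dirichlet eigenvalue. The proof uses an entropy balance in place of the descent lemma.

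## 1. Introduction

Zhou et al. [1] proposed RAda to lower the cost of training networks with very many parameters. Each iteration differentiates a random block and passes the result through a sign-controlled adaptive rule derived from Yogi [2]. They state an $O(\varepsilon^{-4})$ bound for reaching gradient norm $\varepsilon$. They leave open how the selection probability and the sample size should be chosen.

Two difficulties separate this design from its purpose. First, the analysis assumes Lipschitz gradients, which the ReLU networks in their experiments do not have. Without smoothness, an algorithm that only descends along coordinates can stop on a diagonal crease, far from any stationary point. Second, RAda stores two vectors as large as the model and moves every coordinate at every iteration.

The known remedies for the first difficulty force a choice between speed and memory. Randomized smoothing needs no optimizer state, but its bound is $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ scalar queries, where $\delta$ is the radius over which gradients may be averaged [5]. Momentum lowers this to $O(d\,\delta^{-1}\varepsilon^{-3})$ [7, 8].

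We prove that the faster rate can be reached without optimizer state. RBath moves along a short random segment and draws its new position from an exact one-dimensional Gibbs law, using only noisy signs. Single steps may increase the loss. The total increase due to this noise is bounded by the entropy that the iterate can gain, which grows only logarithmically with the number of iterations.

Our contributions are as follows.

- We give a stateless algorithm with complexity $\tilde O(d\,\delta^{-1}\varepsilon^{-3})$ for Lipschitz nonconvex stochastic problems. It works with partial derivatives, directional derivatives, or pairs of function values.
- We prove a stronger form of stationarity. At the cost that earlier methods pay for a ball of radius $\delta$, RBath is stationary on the inscribed cube of half-width $\delta/\sqrt d$. For general neighborhoods, the leading term improves on the known Euclidean bounds by a factor of up to $d$.
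- We make the dependence on the selection probability explicit and show that a constant number of samples per iteration suffices.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 describes the algorithm, which is analyzed in Section 5. Section 6 gives consequences and comparisons, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2. Related Work

Zhang et al. [4] began the finite-time study of Goldstein stationarity [3]. Cutkosky, Mehta and Orabona [7] obtained the optimal $O(\delta^{-1}\varepsilon^{-3})$ bound for full stochastic gradients through a reduction to online learning. For scalar queries, Lin, Zheng and Jordan [5] proved $O(d^{3/2}\delta^{-1}\varepsilon^{-4})$ for gradient descent on a smoothed loss. To our knowledge this is the best earlier bound for a stateless method.

Chen, Xu and Luo [6] reached $O(d^{3/2}\delta^{-1}\varepsilon^{-3})$ with a recursive gradient estimate. Kornowski and Shamir [8] reached $O(d\,\delta^{-1}\varepsilon^{-3})$ with the momentum of [7]; theirs is the closest result to ours. Xia and Yuan [9] recently proved a lower bound of that order for stochastic zeroth-order algorithms.

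Saving memory is a main motivation for block and zeroth-order training [10, 11]. Malladi et al. [11] obtained rates governed by an effective rank for smooth losses. Petrov et al. [12] combine signs with a coordinate momentum similar to that of RAda.

Our tools come from sampling and information theory.

- Randomly placed windows are used in slice sampling [13].
- Exact rejection by Poisson thinning appears in [14], and the Zig-Zag process preserves a Gibbs law under bounded gradient noise [15].
- Balasubramanian et al. [16] use entropy dissipation to obtain a stationarity theory for Langevin sampling, and Chewi et al. [17] relate it to stationary points of smooth functions.
- Bounding a selection bias by mutual information is an idea of Russo and Zou [18].

The new steps here are Lemmas 2 and 3. They turn the dissipation of a discrete one-dimensional update into a bound on averaged full gradients, with no smoothness assumption.

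## 3. Preliminaries

### 3.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|A\|_*$ for the sum of the singular values of a matrix $A$. Differential entropy is $h(\cdot)$, and relative entropy is $\mathrm{KL}$. The map $\mathrm{clip}_B$ projects a real number onto $[-B,B]$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

### 3.2. Problem Setup

We consider
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_s[\ell(x,s)]. \tag{1}$$
A *call* at a point $y$ in a direction $u$ draws a fresh sample $s$ and returns the scalar $\langle\nabla\ell(y,s),u\rangle$. It returns $0$ if the gradient does not exist. When $u$ is supported on a block, only that block is differentiated. Function-value queries are treated in Section 6.3.

We call an algorithm *stateless* if each iteration makes $O(1)$ calls on average and passes only the parameter vector to the next iteration.

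### 3.3. Assumptions and Definitions

**Assumption 1.** *The loss is jointly measurable and integrable in $s$, and every $\ell(\cdot,s)$ is $G$-Lipschitz.*

We let $G_i>0$ bound $|\partial_i\ell|$, and put $G_\infty=\max_iG_i$ and $\bar G=(\sum_iG_i^2)^{1/2}$. The constants can always be chosen so that $G_\infty\le G\le\bar G$.

**Assumption 2.** *The starting point satisfies $f(x_0)-\inf f\le\Delta$.*

**Assumption 3.** *The random direction $u$ takes finitely many values and satisfies $\mathbb E[uu^\top]=I$.*

Two selection rules satisfy Assumption 3.

- **Single coordinate.** Choose $i$ with probability $p_i=G_i^2/\bar G^2$. Let $u$ be the $i$-th basis vector divided by $\sqrt{p_i}$.
- **Random block.** Independently for each $i$, let $u_i=0$ with probability $1-p$, and let $u_i=\pm1/\sqrt p$ with probability $p/2$ each.

**Definition 1.** *A neighborhood is a nonempty open convex set $\mathcal N\subset\mathbb R^d$ with $\mathcal N=-\mathcal N$. We set*
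$$\|\nabla f(x)\|_{\mathcal N}=\operatorname{dist}\Big(0,\ \operatorname{conv}\{\nabla f(y):y\in x+\mathcal N,\ \nabla f(y)\text{ exists}\}\Big).$$

If $\mathcal N$ is the ball of radius $\delta$ and this quantity is at most $\varepsilon$, then $x$ is $(\delta,\varepsilon)$-Goldstein stationary. A smaller neighborhood gives a stronger requirement.

**Definition 2.** *The first Dirichlet eigenvalue of $\mathcal N$ is*
$$\lambda(\mathcal N)=\inf\Big\{\int\|\nabla\psi\|^2:\ \psi\in C_c^\infty(\mathcal N),\ \int\psi^2=1\Big\}.$$

This quantity is invariant under rotations, decreases as $\mathcal N$ grows, and satisfies $\lambda(\mathcal N/2)=4\lambda(\mathcal N)$. For a box with half-widths $r_1,\dots,r_d$,
$$\lambda=\frac{\pi^2}{4}\sum_i r_i^{-2}. \tag{2}$$

## 4. Proposed Algorithm

RBath, for *randomized block heat bath*, has a temperature $\Theta>0$ and a clipping level $B\ge G$. All random draws in Algorithm 1 are independent.

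---

**Algorithm 1** RBath

**Input:** $x_0$, $\Theta$, $B$, $T$.

**Initially set:** $a=\Theta/B$, and draw $x_1$ uniformly from $x_0+[-a/2,a/2]^d$.

**For** $t=1,\dots,T$:

1. Draw a direction $u$ and a uniform $\alpha\in[0,1]$. Set $c=x_t-\alpha au$.
2. Draw a uniform $\beta\in[0,1]$ and a Poisson variable $N$ with mean $2$.
3. Run $N$ tests. Each test draws uniform $v\in[0,1]$ and $\xi\in[-1,1]$. If $v<\beta$, it makes one call and sets $q=\mathrm{clip}_B\langle\nabla\ell(c+vau,s),u\rangle$. Otherwise it sets $q=0$. The test fails if $\operatorname{sign}(q+B\xi)=+1$.
4. If any test failed, return to step 2. Otherwise set $x_{t+1}=c+\beta au$.

**Output:** $x_R$, where $R$ is uniform on $\{1,\dots,T\}$.

---

Drawing $R$ in advance avoids storing an earlier iterate. The workspace of an iteration consists of the direction $u$ and a few scalars. With the single-coordinate rule, the direction is just an index.

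The analysis uses only the fact that $|q|\le B$ and the mean of $q$. Let $b_u(y)$ be the mean of the clipped answer at $(y,u)$, and measure its bias by
$$e_u(y)=|\langle\nabla f(y),u\rangle-b_u(y)|,\qquad \tau=\operatorname*{ess\,sup}_y\ \mathbb E_u\exp\big(3e_u(y)/B\big)-1. \tag{3}$$
Lemmas 1–3 and Theorem 1 hold for any oracle whose answers lie in $[-B,B]$ and use fresh randomness at each call.

## 5. Convergence Analysis

Assumptions 1–3 hold throughout this section. Define
$$W_{u,c}(v)=\frac1B\int_0^v b_u(c+zau)\,dz,\qquad \pi_{u,c}(v)=\frac{\exp(-W_{u,c}(v))}{\int_0^1\exp(-W_{u,c}(z))\,dz}. \tag{4}$$

**Lemma 1.** *Given $(u,c)$, the accepted $\beta$ has density $\pi_{u,c}$, and $1/3\le\pi_{u,c}\le3$. An iteration makes fewer than five calls in expectation. Every $x_t$ has a bounded density $\rho_t$ with compact support.*

Lemma 1 is proved in Appendix A.

Given $u$, the pairs $(c,\alpha)$ and $(c,\beta)$ at iteration $t$ therefore have densities
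$$\mu_u(c,v)=\rho_t(c+vau),\qquad \nu_u(c,v)=\pi_{u,c}(v)\int_0^1\mu_u(c,z)\,dz. \tag{5}$$
Define the dissipation and the free energy by
$$K_t=\mathbb E_u\,\mathrm{KL}(\mu_u\|\nu_u),\qquad F_t=\frac{\mathbb Ef(x_t)}{\Theta}-h(x_t).$$

**Lemma 2.** *For every $t$, we have $K_t\le F_t-F_{t+1}+\tau$.*

Lemma 2 is proved in Appendix B. The difficulty is that the points visited along the segment depend on $u$, so their slopes need not be typical. The entropy gained by discarding $u$ pays for this dependence.

**Lemma 3.** *For every $t$ and every neighborhood $\mathcal N$,*
$$\mathbb E\|\nabla f(x_t)\|_{\mathcal N}^2\le576\,\Theta^2\lambda(\mathcal N)+1156\,B^2K_t+B^2\tau .$$

Lemma 3 is proved in Appendix C.

**Lemma 4.** *For the single-coordinate rule with $B=\bar G$, we have $\tau=0$. For the random-block rule and any $\Lambda\ge2$, the choice*
$$B=2G\sqrt\Lambda+2G_\infty\Lambda/\sqrt p \tag{6}$$
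*gives $\tau\le2e^{-\Lambda}$. If $p=1$, the second term in (6) can be omitted.*

Lemma 4 is proved in Appendix D. We now state the main result.

**Theorem 1.** *For all $\Theta>0$, $B\ge G$ and $T\ge1$, the output of RBath satisfies, for every neighborhood $\mathcal N$,*
$$\mathbb E\|\nabla f(x_R)\|_{\mathcal N}^2\le576\,\Theta^2\lambda(\mathcal N)+1200\,B^2\left(\frac{\Delta}{\Theta T}+\frac{d\log(20T)}{T}+\tau\right). \tag{7}$$

**Proof.** The initialization gives $h(x_1)=d\log a$. Since $Ga\le\Theta$, it also gives
$$\mathbb Ef(x_1)\le f(x_0)+Ga\sqrt{d/12}\le f(x_0)+0.3\,\Theta d .$$

Each step has length at most $a\|u\|$, and $\mathbb E\|u\|^2=d$. Minkowski's inequality yields
$$\mathbb E\|x_{T+1}-x_0\|^2\le4T^2a^2d.$$
A Gaussian maximizes entropy under a second-moment bound, so
$$h(x_{T+1})\le d\log\big(2\sqrt{2\pi e}\,Ta\big).$$
Using $\mathbb Ef(x_{T+1})\ge\inf f$, we obtain
$$F_1-F_{T+1}\le\Delta/\Theta+d\log(20T).$$

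Summing Lemma 2 over $t$ gives
$$\frac1T\sum_{t=1}^TK_t\le\frac{\Delta}{\Theta T}+\frac{d\log(20T)}T+\tau .$$
Averaging Lemma 3 over $t$ proves (7). ∎

**Corollary 1.** *Let $0<\varepsilon\le G$ and $\bar\lambda>0$. Choose $B=\bar G$ for the single-coordinate rule. For the random-block rule, choose $B$ as in Lemma 4, with*
$$\Lambda=C\log\big(2(G+G_\infty/\sqrt p)/\varepsilon\big)$$
*for a large absolute constant $C$. For suitable $\Theta$ and $T$, RBath makes*
$$O\left(\frac{\sqrt{\bar\lambda}\,B^2\Delta}{\varepsilon^3}+\frac{dB^2}{\varepsilon^2}\log\frac{2dB}{\varepsilon}\right) \tag{8}$$
*calls in expectation. Its output satisfies $\mathbb E\|\nabla f(x_R)\|_{\mathcal N}^2\le\varepsilon^2$ for every $\mathcal N$ with $\lambda(\mathcal N)\le\bar\lambda$.*

**Proof.** For the block rule, take $C$ so large that $3e^{-\Lambda}B^2\le\varepsilon^2/3600$. By Lemma 4, both rules then satisfy $1200B^2\tau\le\varepsilon^2/3$. Set
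$$\Theta=\frac{\varepsilon}{42\sqrt{\bar\lambda}},\qquad M=\frac{3600B^2}{\varepsilon^2},\qquad T=\Big\lceil\frac{2M\Delta}{\Theta}+2Md\log(40Md)\Big\rceil .$$
The first term of (7) is at most $\varepsilon^2/3$.

Since $\log(20T)\le\log(40Md)+T/(2Md)$, we have $M(\Delta/\Theta+d\log(20T))\le T$. The remaining two terms of (7) therefore sum to at most $\varepsilon^2/3$. Lemma 1 bounds the expected number of calls by $5T$. ∎

## 6. Consequences and Comparisons

### 6.1. Choice of Neighborhood

**Balls.** The ball of radius $\delta$ contains the cube of half-width $\delta/\sqrt d$. By (2), both sets have $\sqrt\lambda\le\pi d/(2\delta)$. The leading term of (8) is thus
$$O\left(\frac{d\bar G^2\Delta}{\delta\varepsilon^3}\right)\text{ partial derivatives},\qquad\text{or}\qquad O\left(\frac{dG^2\Delta}{\delta\varepsilon^3}\log\frac{2G}\varepsilon\right)\text{ calls with }p=1 .$$
For $\Delta\ge\delta\varepsilon$, the second term of (8) exceeds the first by at most a logarithmic factor. The table compares leading terms for fixed $G$ and $\Delta$.

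| Method | Vectors kept besides $x$ | Scalar queries |
|---|---|---|
| Lin, Zheng and Jordan [5] | none | $d^{3/2}\delta^{-1}\varepsilon^{-4}$ |
| Chen, Xu and Luo [6] | gradient estimate | $d^{3/2}\delta^{-1}\varepsilon^{-3}$ |
| Kornowski and Shamir [8] | momentum | $d\,\delta^{-1}\varepsilon^{-3}$ |
| RBath with $p=1$ | none | $d\,\delta^{-1}\varepsilon^{-3}\log(1/\varepsilon)$ |

**Cubes.** For a cube of half-width $r$, the leading term is $\sqrt d\,B^2\Delta/(r\varepsilon^3)$. Applying [8] to the inscribed ball gives $d$ in place of $\sqrt d$.

**Ellipsoids.** Let $\mathcal N=\{z:\|Az\|<\delta\}$, and let $\sigma_i$ be the singular values of $A$. In the basis of right singular vectors, $\mathcal N$ contains the box with $r_i^2=\delta^2/(\sigma_i\|A\|_*)$. Where $\sigma_i=0$, the half-width can be arbitrarily large. By (2), the leading term is
$$O\big(\|A\|_*\,B^2\Delta/(\delta\varepsilon^3)\big). \tag{9}$$
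Using the inscribed ball would give $d\max_i\sigma_i$ in place of $\|A\|_*$.

The algorithm needs only an upper bound on $\|A\|_*$, and no other knowledge of $A$. For a model with predictions $Ax$, this neighborhood consists of the parameter changes that move the predictions by less than $\delta$. Thus (9) is a nonsmooth counterpart of the effective-rank bounds in [11].

**Smooth losses.** If $\nabla f$ is $L$-Lipschitz, use the ball of radius $\varepsilon/L$. Then $\mathbb E\|\nabla f(x_R)\|^2\le4\varepsilon^2$, with leading cost $O(dLB^2\Delta\varepsilon^{-4})$. This recovers the exponent stated in [1] without a growing batch.

### 6.2. Selection Probability and Sample Size

By (6), the iteration bound depends on $p$ through $G^2+G_\infty^2/p$, up to logarithms. A block contains $pd$ coordinates on average, so the bound on partial derivatives is proportional to $pG^2+G_\infty^2$. The value
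$$p_*=G_\infty^2/G^2$$
minimizes both bounds up to logarithms. Raising $p$ above $p_*$ adds work without improving the iteration bound. Lowering it adds iterations without improving the work bound. For every $p$, fewer than five samples per iteration suffice on average.

### 6.3. Function Values

**Corollary 2.** *Fix a neighborhood $\mathcal N$ with $\lambda(\mathcal N)\le\bar\lambda$. For the random-block rule, the bound (8) and the guarantee for $\mathcal N$ remain valid when each call is replaced by two evaluations of $\ell(\cdot,s)$ on one sample.*

The proof is in Appendix E. The table above can therefore be read entirely in the function-value model.

### 6.4. Limits

Ordinary stochastic gradient steps cannot replace the Gibbs step, however small the step size is.

**Proposition 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $\eta>0$, there is a problem on $\mathbb R^2$ with $G=2$ and $f\ge0$ on which*
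$$x_{t+1}=x_t-\eta D_t\nabla\ell(x_t,s_t)$$
*satisfies, almost surely, $f(x_t)\to\infty$ and $\liminf_t\|\nabla f(x_t)\|_{\mathcal N}\ge\gamma$ for every bounded $\mathcal N$. Here the $D_t$ are any i.i.d. diagonal matrices, independent of the samples, with entries in $[0,2]$ and mean $I$.*

This covers SGD, random coordinate SGD, and bounded random rescaling of the step.

**Proposition 2.** *Let $\varepsilon\le G/20$ and $\Delta\ge40\delta\varepsilon$. Let $G_i=G/\sqrt d$, and let $\mathcal N$ be the ball of radius $\delta$. Any algorithm that uses partial-derivative calls and guarantees $\mathbb E\|\nabla f(\hat x)\|_{\mathcal N}^2\le\varepsilon^2$ needs $\Omega(dG^2/\varepsilon^2)$ expected calls in the worst case, whatever its memory.*

For balls, the second term of (8) is therefore necessary up to its logarithm, and so is the whole bound when $\Delta\asymp\delta\varepsilon$. Both propositions are proved in Appendix F.

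## 7. Conclusion and Future Work

A randomized block-coordinate method can reach the $d\,\delta^{-1}\varepsilon^{-3}$ rate on Lipschitz nonconvex losses, up to logarithms, without momentum or large batches. Its guarantee holds for all neighborhoods and depends on each one only through its first Dirichlet eigenvalue.

The result has three limitations. We assume a common Lipschitz constant for the samples, whereas [8] needs only a second moment of that constant. Our own lower bound matches only when $\Delta\asymp\delta\varepsilon$; for larger gaps, the evidence of optimality is [9], which is proved in its own noise model. Finally, the work is theoretical and makes no claim about practical training speed. It remains open whether a stateless method can achieve this rate under heavy-tailed noise.

## Appendix

### A. Proof of Lemma 1

Fix $u$, $c$ and a proposal $\beta$. The test locations form a Poisson process of intensity $2$ on $[0,1]$. A test at $v$ fails with probability
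$$\tfrac12\big(1+\mathbf 1_{v<\beta}\,b_u(c+vau)/B\big),$$
independently of the other tests. The number of failures is therefore Poisson with mean $1+W_{u,c}(\beta)$. The proposal is accepted with probability $\exp(-1-W_{u,c}(\beta))$, so the accepted value has density $\pi_{u,c}$.

The function $W_{u,c}$ is $1$-Lipschitz on $[0,1]$, which gives $e^{-1}\le\pi_{u,c}\le e$. A round succeeds with probability at least $\int_0^1e^{-1-v}dv>1/5$ and makes $2\,\mathbb E\beta=1$ call on average. Wald's identity bounds the expected number of calls by less than five.

Given $u$, the density of $x_{t+1}$ at $y$ is
$$\int_0^1\nu_u(y-vau,v)\,dv\le3\sup\rho_t .$$
The steps are bounded, so the last claim follows by induction. In particular, all entropies used below are finite. ∎

### B. Proof of Lemma 2

Write $X=x_t$ and $X'=x_{t+1}$, and first condition on a fixed value of $u$.

The densities $\mu_u$ and $\nu_u$ have the same $c$-marginal. Also, $\log\nu_u(c,v)+W_{u,c}(v)$ depends only on $c$. Hence
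$$\mathrm{KL}(\mu_u\|\nu_u)=h(\nu_u)-h(\mu_u)+\mathbb E\big[W_{u,c}(\alpha)-W_{u,c}(\beta)\mid u\big]. \tag{10}$$

The map $(c,v)\mapsto(c+vau,v)$ preserves Lebesgue measure. It sends $(c,\alpha)$ to $(X,\alpha)$, where $\alpha$ is uniform and independent of $X$. Thus $h(\mu_u)=h(X)$. It sends $(c,\beta)$ to $(X',\beta)$, and a variable in $[0,1]$ has nonpositive entropy. Thus $h(\nu_u)$ is at most the entropy of $X'$ given this value of $u$.

By Rademacher's theorem and Fubini's theorem, almost surely
$$f(X')-f(X)=a\int_\alpha^\beta\langle\nabla f(c+vau),u\rangle\,dv .$$
Since $a=\Theta/B$, comparison with (4) gives
$$W_{u,c}(\alpha)-W_{u,c}(\beta)\le\frac{f(X)-f(X')}{\Theta}+\frac1B\int_0^1e_u(c+vau)\,dv .$$
Because $\pi_{u,c}\ge1/3$, the last integral is at most $3\,\mathbb E[e_u(X')\mid u,c]$.

Substituting into (10) and averaging over $u$ yields
$$K_t\le h(X'\mid u)-h(X)+\frac{\mathbb Ef(X)-\mathbb Ef(X')}{\Theta}+\frac3B\,\mathbb E\,e_u(X'). \tag{11}$$

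The Donsker–Varadhan inequality states that
$$\mathbb E_P\varphi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp\varphi$$
for bounded $\varphi$. Apply it with $P$ the joint law of $(X',u)$, with $Q$ the product of its marginals, and with $\varphi=3e_u(X')/B$. By (3),
$$\frac3B\,\mathbb E\,e_u(X')\le h(X')-h(X'\mid u)+\log(1+\tau).$$
Inserting this into (11) cancels the conditional entropy. Since $\log(1+\tau)\le\tau$, the lemma follows. ∎

### C. Proof of Lemma 3

**Step 1: a local average of gradients.** Take $\psi\in C_c^\infty(\mathcal N/2)$ with $\int\psi^2=1$. Let $X=x_t$, let $Z$ be an independent vector with density $\psi^2$, and put
$$Y=X+Z,\qquad g(Y)=\mathbb E[\nabla f(X)\mid Y].$$
The vector $g(Y)$ is an average of gradients over $Y+\mathcal N/2$, and this set is contained in $X+\mathcal N$. Therefore
$$\|\nabla f(X)\|_{\mathcal N}\le\|g(Y)\|\quad\text{almost surely}. \tag{12}$$

**Step 2: an identity along one direction.** Fix a vector $u$. Abbreviate $\mu=\mu_u$, $\nu=\nu_u$ and $k_u=\mathrm{KL}(\mu\|\nu)$. Define
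$$\chi(v)=6v(1-v),\qquad S(c,v)=\chi(v)\,b_u(c+vau)-B\chi'(v).$$
On $[0,1]$ we have $\chi+|\chi'|\le6$, so $|S|\le6B$. Moreover, $\int_0^1\chi=1$ and $\int_0^1\chi'=0$. By (4) and (5),
$$S\nu=-B\,\partial_v(\chi\nu). \tag{13}$$

For an integrable function $\varphi(c,v)$, set
$$(\mathcal A\varphi)(y)=\iint\varphi(c,v)\,\psi^2(y-c-vau)\,dc\,dv .$$
Let $P=\mathcal A\mu$, $Q=\mathcal A\nu$ and $H=\mathcal A(S\mu)$. The substitution $x=c+vau$ shows that $P$ is the density of $Y$ and that
$$H(y)=\int b_u(x)\rho_t(x)\psi^2(y-x)\,dx=P(y)\,\mathbb E[b_u(X)\mid Y=y]. \tag{14}$$
In particular, $|H|\le BP$. Ratios of the form $0/0$ are read as $0$ below.

**Step 3: bounding $H$.** Write $H=\mathcal A(S\nu)+\mathcal A(S(\mu-\nu))$.

Integrate (13) by parts in $v$. The boundary terms vanish because $\chi(0)=\chi(1)=0$. Since $Ba=\Theta$,
$$\mathcal A(S\nu)(y)=-2\Theta\iint\chi(v)\,\nu(c,v)\,\big(\psi\,\langle\nabla\psi,u\rangle\big)(y-c-vau)\,dc\,dv .$$
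Put $J_u=\int\langle\nabla\psi,u\rangle^2$. Cauchy–Schwarz and $\chi\le3/2$ give
$$\int\frac{\mathcal A(S\nu)^2}{Q}\le9\,\Theta^2J_u . \tag{15}$$

The squared Hellinger distance is at most the relative entropy, so
$$\iint\frac{(\mu-\nu)^2}{\mu+\nu}\le2\iint(\sqrt\mu-\sqrt\nu)^2\le2k_u .$$
For bounded $\varphi$, Cauchy–Schwarz also gives
$$\mathcal A\big(\varphi(\mu-\nu)\big)^2\le\|\varphi\|_\infty^2\,(P+Q)\,\mathcal A\Big(\frac{(\mu-\nu)^2}{\mu+\nu}\Big).$$
The operator $\mathcal A$ preserves integrals. Taking $\varphi=S$ and $\varphi=1$, we obtain
$$\int\frac{\mathcal A(S(\mu-\nu))^2}{P+Q}\le72B^2k_u,\qquad\int\frac{(P-Q)^2}{P+Q}\le2k_u . \tag{16}$$
Together, (15) and (16) imply
$$\int\frac{H^2}{P+Q}\le18\,\Theta^2J_u+144B^2k_u .$$

It remains to replace the denominator by $P$. Where $Q\le3P$, we have $H^2/P\le4H^2/(P+Q)$. Where $Q>3P$, we have
$$\frac{H^2}{P}\le B^2P\le B^2\,\frac{(P-Q)^2}{P+Q}.$$
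Using (14) and (16), we conclude that
$$\mathbb E\big(\mathbb E[b_u(X)\mid Y]\big)^2=\int\frac{H^2}{P}\le72\,\Theta^2J_u+578B^2k_u . \tag{17}$$

**Step 4: averaging over directions.** For each fixed $u$, Jensen's inequality gives
$$\mathbb E\langle g(Y),u\rangle^2\le2\,\mathbb E\big(\mathbb E[b_u(X)\mid Y]\big)^2+2\,\mathbb E\,e_u(X)^2 .$$
Average this over $u$, independently of $(X,Y)$. By Assumption 3, the left side becomes $\mathbb E\|g(Y)\|^2$, and $\mathbb E_uJ_u=\int\|\nabla\psi\|^2$.

For $z\ge0$ we have $\exp(3z)-1\ge9z^2/2$. Hence (3) gives $\mathbb E_u\,e_u(y)^2\le2B^2\tau/9$ for almost every $y$. With (17),
$$\mathbb E\|g(Y)\|^2\le144\,\Theta^2\int\|\nabla\psi\|^2+1156B^2K_t+B^2\tau .$$
Apply (12) and take the infimum over $\psi$. The infimum of the integral is $\lambda(\mathcal N/2)=4\lambda(\mathcal N)$. ∎

### D. Proof of Lemma 4

By Rademacher's theorem, Fubini's theorem and dominated convergence, $\nabla f(y)=\mathbb E_s\nabla\ell(y,s)$ for almost every $y$. Fix such a point and put $V=\langle\nabla\ell(y,s),u\rangle$. Then $e_u(y)\le\mathbb E_s(|V|-B)_+$.

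For the single-coordinate rule, $|V|\le G_i/\sqrt{p_i}=\bar G$. Thus $\tau=0$.

For the block rule, let $\theta=2\Lambda/B$. By (6),
$$\theta G\le\sqrt\Lambda,\qquad \theta G_\infty\le\sqrt p,\qquad \theta\ge3/B .$$
Since $\cosh z-1\le z^2$ for $|z|\le1$,
$$\mathbb E_u\exp(\pm\theta V)=\prod_i\Big(1-p+p\cosh\frac{\theta\,\partial_i\ell(y,s)}{\sqrt p}\Big)\le\exp(\theta^2G^2)\le e^\Lambda .$$
For $p=1$, the same bound follows from $\cosh z\le\exp(z^2/2)$, with no condition involving $G_\infty$. Jensen's inequality now gives
$$\mathbb E_u\exp\big(3e_u(y)/B\big)-1\le\mathbb E_{u,s}\exp\big(\theta(|V|-B)\big)\le2e^{\Lambda-2\Lambda}=2e^{-\Lambda}.\qquad ∎$$

### E. Proof of Corollary 2

We may assume $\Delta>0$. Choose $r>0$ so that $[-r,r]^d\subset\mathcal N/2$ and $Gr\sqrt d\le\Delta$. Let $\zeta$ be uniform on this cube, and define $\tilde f(x)=\mathbb Ef(x+\zeta)$.

The function $\tilde f$ is $G$-Lipschitz and has initial gap at most $2\Delta$. Its gradients are averages of gradients of $f$, so
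$$\|\nabla f(x)\|_{\mathcal N}\le\|\nabla\tilde f(x)\|_{\mathcal N/2}.$$

Run RBath on $\tilde f$, with fresh $(s,\zeta)$ at each call and with answers
$$q=\mathrm{clip}_B\,\frac{\ell(y+\zeta+wu,s)-\ell(y+\zeta,s)}{w},$$
where $w>0$ is small. Almost surely, the quotient equals $\int_0^1\langle\nabla\ell(y+\zeta+vwu,s),u\rangle\,dv$.

The laws of $\zeta+vwu$ and $\zeta$ are within total variation distance $w\|u\|_1/(2r)$, and all slopes are bounded by $G\|u\|$. Apply these facts to the slope and to its excess over $B$, using the convexity of $z\mapsto(|z|-B)_+$. The bias relative to $\tilde f$ then satisfies
$$e_u(y)\le\mathbb E_{s,\zeta}\big(|\langle\nabla\ell(y+\zeta,s),u\rangle|-B\big)_++2G\|u\|\,\|u\|_1\,w/r .$$

Let $\omega$ be the maximum of the last term over $u$. Appendix D gives
$$1+\tau\le\exp(3\omega/B)\,(1+2e^{-\Lambda}).$$
A sufficiently small $w$, depending only on the known parameters, gives $\tau\le3e^{-\Lambda}$. The proof of Corollary 1 now applies with $2\Delta$ and $4\bar\lambda$. ∎

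### F. Proofs of Propositions 1 and 2

**Proposition 1.** The example is a discrete form of transport by state-dependent noise [19]. Write $x=(y,z)$. Call the intervals $[8k\eta,8k\eta+4\eta)$, for $k\in\mathbb Z$, *hot*, and call the remaining intervals *cold*.

Let $w\ge0$ be periodic, with slope $1/2$ on hot intervals and $-1/2$ on cold intervals. Let $b$ have slope $1$ on hot intervals and $0$ on cold intervals. For $\gamma\le1/4$ and a uniform sign $s$, put
$$\ell(x,s)=\gamma(y+z)_++w(z)+s\,b(z),$$
using right derivatives at kinks. The samples are $2$-Lipschitz, and $f\ge0$.

The coordinate $z$ can decrease only from a hot interval, and then by at most $3.5\eta$. Once $z\ge8k\eta$, it therefore stays above $8k\eta-4\eta$ forever.

Independently at each step, with probability at least $1/6$, we have both $s=-1$ and $(D_t)_{22}\ge1/2$. On that event, $z$ increases by at least $\eta/8$. A run of 96 such steps raises the largest index $k$ reached. Applying the strong law of large numbers to disjoint runs gives $\liminf_t z_t/t\ge c_0\eta$ for an absolute constant $c_0\in(0,1)$.

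The coordinate $y$ decreases by at most $2\gamma\eta$ per step. With $\gamma=c_0/4$, it follows that $y_t+z_t\to\infty$. Hence $f(x_t)\to\infty$, and eventually $\partial_yf=\gamma$ throughout $x_t+\mathcal N$. ∎

**Proposition 2.** We use Assouad's method. Put $\gamma=10\varepsilon$. For $\theta\in\{\pm1\}^d$, let
$$f_\theta(x)=\frac\gamma{\sqrt d}\sum_i\Big|x_i-\frac{4\delta\theta_i}{\sqrt d}\Big|.$$
Its gap at $0$ is $40\delta\varepsilon$. Let $s$ be uniform on $[-G,G]^d$. Take separable samples with $\ell(0,s)=f_\theta(0)$ and
$$\partial_i\ell(x,s)=\frac G{\sqrt d}\operatorname{sign}\big(\sqrt d\,\partial_if_\theta(x)-s_i\big),$$
using right derivatives at kinks. Their mean is $f_\theta$.

Flipping $\theta_i$ affects only calls to coordinate $i$. Each such call contributes at most $3\gamma^2/G^2$ to the relative entropy of the transcripts. Suppose that the expected number of calls is at most $dG^2/(24\gamma^2)$. By the chain rule and Pinsker's inequality, the total variation distance between the transcripts, averaged over $i$ and $\theta$, is at most $1/4$.

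For uniform $\theta$, the set $E=\{i:\theta_i\hat x_i\le0\}$ thus has expected size at least $3d/8$. Consequently, $|E|\ge d/4$ with probability at least $1/6$.

On this event, consider any $y$ within distance $\delta$ of $\hat x$. At most $d/16$ indices in $E$ satisfy $\theta_iy_i\ge4\delta/\sqrt d$. Let $v$ be the unit vector with entries $\theta_i/\sqrt{|E|}$ on $E$ and zero elsewhere. Wherever the gradient exists,
$$\langle\nabla f_\theta(y),v\rangle\le-\gamma\,\frac{|E|-d/8}{\sqrt{d|E|}}\le-\frac\gamma4 .$$
Therefore $\mathbb E\|\nabla f_\theta(\hat x)\|_{\mathcal N}^2\ge\gamma^2/96>\varepsilon^2$, which contradicts the guarantee. ∎
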